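# LMS-2 without a spectral gap: exact step-size exponents and optimal almost sure rates

Claude

*Autonomous unpublished manuscript*

***Abstract*— Yao, Bhatnagar and Szepesvári proved that their two-timescale algorithm LMS-2 converges with probability one when the dimension is finite, the dispersion matrix is nonsingular, and the step-sizes are square summable and separated. We prove convergence of the prediction error without these four requirements, provided that the step-size ratio is eventually nonincreasing and the step-size product is summable. For a suitable coupling of the step-sizes, we bound the expected supremum over all time of the rescaled error. This gives minimax rates almost surely, with no logarithmic factor, no dependence on the smallest eigenvalue, and only two moments of the output. We also determine exactly which power-law schedules converge on every problem that has a least-squares solution. With slow exponent $p$ and fast exponent $q\le p$, they form the region $p\le1<p+q$, together with the single boundary point $(p,q)=(1,0)$.**

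## I. INTRODUCTION

Let $(\phi_t,y_t)$, $t\ge1$, be independent copies of a pair $(\phi,y)\in H\times\mathbb R$, where $H$ is a real separable Hilbert space with inner product $a'b$. We seek incremental estimates $\theta_t$ for which the excess risk

$$\mathcal E(\theta)=\mathbb E(y-\theta'\phi)^2-\inf_{a\in H}\mathbb E(y-a'\phi)^2$$

tends to zero with probability one (w.p.1).

In $\mathbb R^d$, the least mean square (LMS) rule costs $O(d)$ per step, but slows down when $\Phi=\mathbb E[\phi\phi']$ has small eigenvalues. Recursive least squares (RLS) avoids this at cost $O(d^2)$. Yao, Bhatnagar and Szepesvári [19] proposed LMS-2 to combine the two advantages. Their main theorem gives convergence w.p.1 for bounded features in $\mathbb R^d$, nonsingular $\Phi$, and step-sizes with

$$\sum_t\alpha_t=\sum_t\beta_t=\infty,\qquad\sum_t(\alpha_t^2+\beta_t^2)<\infty,\qquad\alpha_t=o(\beta_t).\tag{1}$$

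It gives no control as the smallest eigenvalue approaches zero, although that is the regime which motivates the algorithm.

General two-timescale theory [4], [10] now includes tight finite-time bounds [7], a martingale approach [18], and convergence under Markov noise [13]. These results are finite-dimensional and rely on the fast recursion equilibrating before the slow one moves. When the eigenvalues accumulate at zero, this fails in infinitely many directions at every time. Indeed, we show that (1) then permits divergence on noiseless data.

Single-timescale methods in Hilbert spaces are better understood. Averaged LMS attains minimax rates in expectation at each fixed time [2], [5]. Tarrès and Yao [16] prove high-probability bounds and almost sure convergence for a regularized LMS with bounded outputs. Lei, Shi and Guo [11] assume a minimizer and bounded losses. For LMS they obtain the almost sure rate $t^{-1/3+\epsilon}$, and for its average a high-probability rate of $t^{-1/2}$ times logarithms. Almost sure and time-uniform rates for general convex objectives are studied in [12], [14].

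We prove three results. Theorem 1 establishes convergence of LMS-2 in any Hilbert space, even when no minimizer exists. Theorem 2 bounds $\mathbb E\sup_t t^\rho\mathcal E(\theta_t)$ at the minimax exponent $\rho$, assuming only two moments of $y$. We know of no earlier bound of this kind for an algorithm with the cost of LMS. Theorem 3 gives a necessary and sufficient condition on power-law step-sizes.

## II. THE ALGORITHM

Starting from $\theta_1=u_1=0$, LMS-2 performs the updates

$$u_{t+1}=u_t+\beta_t\big(y_t-(\theta_t+u_t)'\phi_t\big)\phi_t,\qquad\theta_{t+1}=\theta_t+\alpha_tu_{t+1}.\tag{2}$$

Write $\kappa_t=\alpha_t/\beta_t$ and $B_t=\sum_{s\le t}\beta_s$.

For intuition, consider the ODE along an eigenvector of $\Phi$ with eigenvalue $\lambda$. If $x$ is the parameter error, it reads $\dot x=\kappa u$, $\dot u=-\lambda(x+u)$. For $\lambda<4\kappa$ the solutions oscillate, so $u$ does not track its equilibrium. However,

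$$\frac{d}{dt}(\lambda x^2+\kappa u^2)=-2\kappa\lambda u^2+\dot\kappa u^2.$$

This energy decreases for every $\lambda$ as long as $\kappa$ does not increase. Theorem 1 rests on its discrete counterpart.

For rates we use the coupling $\alpha_t=\beta_{t+1}/B_t$, which leaves only one sequence to tune. When $\beta_t$ is constant, it gives $\alpha_t=1/t$, and eliminating $u_t$ turns (2) into the implicit gradient transport method of Arnold et al. [1]. Identity (7) below is a weighted form of their transport identity. Their analysis is in mean square, assumes additive noise, and depends on the condition number.

## III. THEORY

**Assumption 1** The data are i.i.d., $\|\phi\|\le1$ w.p.1, and $\mathbb Ey^2<\infty$.

The bound $1$ is a normalization. Let $v_i$ be orthonormal eigenvectors for the positive eigenvalues $\lambda_i\le1$ of $\Phi$. The features and iterates lie w.p.1 in their closed span, so we replace $H$ by that span. Superscripts $i$ denote coordinates in this basis.

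The variables $\phi^i/\sqrt{\lambda_i}$ are orthonormal in $L^2$. Hence, for any sequence $x$ with $\|x\|_\Phi^2=\sum_i\lambda_i(x^i)^2<\infty$, the series $x'\phi=\sum_ix^i\phi^i$ converges in $L^2$, and $\Phi x\in H$. Put

$$\theta_*^i=\mathbb E[y\phi^i]/\lambda_i,\qquad\varepsilon=y-\theta_*'\phi,\qquad\sigma^2=\mathbb E\varepsilon^2.$$

Bessel's inequality gives $\|\theta_*\|_\Phi<\infty$. Also $\mathbb E[\varepsilon\phi]=0$ and $\mathcal E(\theta)=\|\theta-\theta_*\|_\Phi^2$. A least-squares solution exists exactly when $\theta_*\in H$.

**Assumption 2 (for rates only)** For some $\nu\in[0,1)$, $R\ge1$ and $r>0$,

$$\|\Phi^{-\nu/2}\phi\|\le R\ \text{ w.p.1},\qquad D^2:=\sum_i\lambda_i^{1-2r}(\theta_*^i)^2<\infty.$$

**Assumption 3(i): General Step-Sizes** The step-sizes are deterministic and positive, $\sum_t\alpha_t=\infty$, and $\sum_t\alpha_t\beta_t<\infty$. For all large $t$, $\beta_t\le1/16$ and $\kappa_{t+1}\le\kappa_t$.

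**Assumption 3(ii): Coupled Step-Sizes** For some $0<b\le1/16$ and $0\le q<1/2$, we have $\beta_t=bt^{-q}$ and $\alpha_t=\beta_{t+1}/B_t$.

Remarks:

1) Assumption 3(i) covers every positive schedule satisfying (1) whose ratio is eventually monotone, including those tested in [19]. It also allows $\alpha_t=\beta_t$, and it allows $\sum\beta_t^2=\infty$. Section IV-C shows that monotonicity cannot simply be omitted.

2) For $\nu=0$, the first part of Assumption 2 holds automatically with $R=1$. For $\nu>0$ it is a feature regularity condition of the kind used in [3], and is stronger than the eigenvalue decay assumed in [5]. The second part is the usual source condition; $r=1/2$ means $\theta_*\in H$.

Let $\mathbb E_t$ denote expectation given the data before time $t$. Define

$$x_t=\theta_t-\theta_*,\quad w_t=x_t+u_t,\quad g_t=(\varepsilon_t-w_t'\phi_t)\phi_t,\quad\xi_t=g_t+\Phi w_t.$$

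Then $u_{t+1}=u_t+\beta_tg_t$, $\mathbb E_t\xi_t=0$, and $\mathbb E_t\|g_t\|^2\le\sigma^2+\|w_t\|_\Phi^2$. By induction, $\theta_t$ and $u_t$ are square integrable in $H$. When a coordinate is fixed, we omit its index.

### A. Convergence Analysis

**Theorem 1** Under Assumptions 1 and 3(i), $\mathcal E(\theta_t)\to0$ w.p.1 and in mean. In particular, if $\Phi$ has finite rank, then $\theta_t\to\theta_*$ w.p.1.

**Proof** We combine an energy with a cross term, a standard device for damped oscillators that is applied to momentum methods in [6].

*Step 1: The energy converges.* Since $\kappa_t$ is bounded, $\alpha_t^2=\kappa_t\alpha_t\beta_t\to0$. Take $t_0$ beyond which $\alpha_t\le1$, $\beta_t\le1/16$ and $\kappa_t$ is nonincreasing, and consider only $t\ge t_0$. Set

$$V_t^i=\lambda_i(x_t^i)^2+\kappa_t(u_t^i)^2,\qquad V_t=\sum_iV_t^i.$$

Fix a coordinate. Expanding the squares with $\mathbb E_tg_t=-\lambda w_t$ gives

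$$\begin{aligned}\mathbb E_t[\lambda x_{t+1}^2+\kappa_tu_{t+1}^2]-V_t^i={}&-(2\alpha_t-\alpha_t^2)\lambda u_t^2-2\alpha_t\beta_t\lambda^2w_t(x_t+\alpha_tu_t)\\&+\alpha_t\beta_t(1+\alpha_t\beta_t\lambda)\mathbb E_tg_t^2\\\le{}&-\alpha_t\lambda u_t^2+\alpha_t\beta_tA_t^i,\end{aligned}\tag{3}$$

where $A_t^i=4\lambda(x_t^2+u_t^2)+2\mathbb E_tg_t^2$. We have $\sum_iA_t^i\le2\sigma^2+8\|x_t\|_\Phi^2+8\|u_t\|_\Phi^2$, so

$$\mathbb E_tV_{t+1}\le(1+8\alpha_t\beta_t)V_t-\tfrac12\alpha_t\|u_t\|_\Phi^2+2\sigma^2\alpha_t\beta_t.\tag{4}$$

The Robbins–Siegmund theorem [15] states that a nonnegative adapted sequence with $\mathbb E_tV_{t+1}\le(1+a_t)V_t+b_t$ converges w.p.1 if $a_t,b_t\ge0$ are summable. Thus $V_t$ converges w.p.1. Taking expectations in (4) also gives

$$\sup_{t\ge t_0}\mathbb EV_t+\sum_{t\ge t_0}\alpha_t\mathbb E\|u_t\|_\Phi^2\le C(\mathbb EV_{t_0}+\sigma^2),\tag{5}$$

with $C$ depending only on $\sum\alpha_t\beta_t$.

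It follows that $\sum_{t,i}\alpha_t\beta_t\mathbb EA_t^i<\infty$. By (3), each sequence $\mathbb EV_t^i$ converges, and $\sum_i\sup_t\mathbb EV_t^i<\infty$.

*Step 2: Each coordinate has limit zero.* Fix a coordinate. By (3) and (5), $\mathbb E[\lambda x_{t+1}^2+\kappa_tu_{t+1}^2]\le K$ for some constant $K$. The cross term $c_t=\kappa_t\mathbb E[x_tu_t]$ is bounded, and

$$\kappa_t\mathbb E[x_{t+1}u_{t+1}]=c_t-\alpha_t\lambda\mathbb E[x_t^2+x_tu_t]+\alpha_t\kappa_t\mathbb Eu_{t+1}^2.$$

The left side differs from $c_{t+1}$ by at most

$$\frac{(\kappa_t-\kappa_{t+1})K}{2\sqrt{\lambda\kappa_t}}\le\frac K{\sqrt\lambda}\big(\sqrt{\kappa_t}-\sqrt{\kappa_{t+1}}\big),$$

which is summable. Moreover, $u_{t+1}^2\le2u_t^2+2\beta_t^2g_t^2$, so $\sum\alpha_t\mathbb Eu_{t+1}^2<\infty$.

Sum the identity over $t$ and use $x^2+xu\ge(x^2-u^2)/2$. This yields $\sum\alpha_t\mathbb Ex_t^2<\infty$, and hence $\sum\alpha_t\mathbb EV_t^i<\infty$. Since $\sum\alpha_t=\infty$, the limit of $\mathbb EV_t^i$ is zero.

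Dominated convergence over $i$ gives $\mathbb EV_t\to0$. By Fatou's lemma the almost sure limit of $V_t$ is zero too. Finally, $\mathcal E(\theta_t)\le V_t$. ∎

### B. The Convergence Rate

**Theorem 2** Let Assumptions 1, 2 and 3(ii) hold. Put

$$\rho=q+\nu(1-q),\qquad\gamma=\frac{\rho}{2(1-q)},$$

and suppose that $\gamma\le r$. Then

$$\mathbb E\Big[\sup_{t\ge1}t^\rho\mathcal E(\theta_t)\Big]\le CR^2(\sigma^2+D^2),\tag{6}$$

where $C$ depends only on $b,q,\nu,r$. Moreover, $t^\rho\mathcal E(\theta_t)\to0$ w.p.1. If $\gamma\ge1/2$, then also $t^{\rho+q-1}\|\theta_t-\theta_*\|^2\to0$ w.p.1, and in particular $\theta_t\to\theta_*$ in $H$.

When $\nu\le2r<1+\nu$, the choice $q/(1-q)=2r-\nu$ is admissible and gives $\rho=2r/(2r+1-\nu)$.

**Proof** Constants $C$ depend only on $b,q,\nu,r$. Put $k=q/(1-q)<1$ and $\Delta=\sigma^2+D^2$. Then $2\gamma=k+\nu$. We will use

$$bt^{1-q}\le B_t\le\frac{bt^{1-q}}{1-q},\qquad\frac{1-q}{t+1}\le\alpha_t\le\frac1t.$$

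Let $M_t=\sum_{s\le t}\beta_s\xi_s$. We claim that

$$u_{t+1}=M_t-B_t\Phi x_t,\qquad x_{t+1}=(I-\beta_{t+1}\Phi)x_t+\frac{\beta_{t+1}}{B_t}M_t.\tag{7}$$

The first identity holds at $t=1$. If it holds at $t-1$, then $B_{t-1}(x_t-x_{t-1})=\beta_tu_t$ gives $(I-\beta_t\Phi)u_t=M_{t-1}-B_{t-1}\Phi x_t$. Adding $\beta_t(\xi_t-\Phi x_t)$ proves it at $t$. The second identity follows from the first.

*Step 1: A maximal inequality for one coordinate.* Fix a coordinate. Define $\tau_t=\lambda B_t$ and $h(z)=z^{(1-k)/4}+z^{1-\gamma}$. The function $h$ is increasing, and $0<(1-k)/4<1-\gamma$. For $2\le n\le\infty$ let

$$Z_n=\sup_{t\le n}\lambda^{1-2\gamma}(1+\tau_t)^{2\gamma}x_t^2,\qquad S_n=\sup_{s<n}\frac{|M_s|}{h(\tau_s)}.$$

Solving (7) gives

$$|x_t|\le e^{\tau_1-\tau_t}|x_1|+\sum_{s<t}\frac{\tau_{s+1}-\tau_s}{\tau_s}e^{\tau_{s+1}-\tau_t}|M_s|.\tag{8}$$

Since $\tau_{s+1}\le\min(2\tau_s,\tau_s+1)$, for $t\le n$ the sum is at most

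$$2eS_n\int_0^{\tau_t}\frac{h(z)}ze^{z-\tau_t}\,dz\le CS_n(1+\tau_t)^{-\gamma}.$$

For the last bound, the integral is bounded when $\tau_t\le1$, and otherwise we split it at $\tau_t/2$. Thus $Z_n\le C\lambda^{1-2\gamma}(x_1^2+S_n^2)$.

Next we use the classical Hájek–Rényi argument. Let $N_t=\sum_{s\le t}\beta_s\xi_s/h(\tau_s)$. Summation by parts gives $S_n\le2\sup_{t<n}|N_t|$. By Doob's inequality,

$$\mathbb ES_n^2\le16\sum_{s<n}\frac{\beta_s^2\,\mathbb E\xi_s^2}{h(\tau_s)^2}.$$

Because $(1-q)(1-k)=1-2q$, we have $\lambda^{1-k}\beta_s^2\le\tau_s^{1-k}/s$. Also

$$\frac{z^{1-k}}{h(z)^2}\le\psi(z):=\min\{z^{(1-k)/2},z^{\nu-1}\}.$$

Consequently,

$$\mathbb EZ_n\le C\lambda^{1-2r}x_1^2+C\sum_{s<n}\frac{\psi(\tau_s)}s\,\lambda^{-\nu}\mathbb E\xi_s^2.\tag{9}$$

The weights satisfy

$$\psi\le1,\qquad\sup_{0<\lambda\le1}\ \sum_{s\ge1}\frac{\psi(\lambda B_s)}s\le C.\tag{10}$$

Indeed, grouping $s$ into dyadic blocks leaves two geometric series, one on each side of $\lambda B_s=1$. This is why no logarithm appears in (6).

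The next two steps prove that the right side of (9), with $n=\infty$, sums over the coordinates to at most $CR^2\Delta$.

*Step 2: The case $q>0$.* We have

$$\mathbb E(\xi_s^i)^2\le2\mathbb E[\varepsilon^2(\phi^i)^2]+2\mathbb E[(w_s'\phi_s)^2(\phi_s^i)^2].$$

Apply the second bound of (10) to the first term, and $\psi\le1$ to the second. Summing (9) gives

$$\sum_i\mathbb EZ_n^i\le CR^2(\Delta+W_n),\qquad W_n=\sum_{s<n}\frac{\mathbb E\|w_s\|_\Phi^2}s.\tag{11}$$

This also holds with $\nu=0$ and $R=1$, since lowering $\nu$ lowers $\gamma$. In that case $B_t^{2\gamma}\ge b^kt^q$, so

$$\mathbb E\|x_t\|_\Phi^2\le Ct^{-q}(\Delta+W_n),\qquad t\le n.\tag{12}$$

The ratio $\kappa_t$ is nonincreasing, because

$$\frac{\kappa_{t+1}}{\kappa_t}=\frac{\big(1+\frac1{t(t+2)}\big)^q}{1+\alpha_t}\le1.$$

Also $\sum\alpha_t\beta_t\le C$ and $V_1\le D^2$. Hence (5) applies with $t_0=1$, and its right side is at most $C\Delta$.

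Fix an integer $T\ge1$. Bound the contributions to $W_n$ of all $u_s$, and of $x_s$ for $s\le T$, by (5). Bound those of $x_s$ for $s>T$ by (12). For finite $n$ we obtain

$$W_n\le C\Delta(1+\log T)+CT^{-q}(\Delta+W_n).$$

Choose $T$ so that $CT^{-q}\le1/2$. Then $W_n\le C\Delta$ for all $n$, and (11) gives the required bound.

*Step 3: The case $q=0$.* Now $W_\infty$ may be infinite. We instead dominate all noise covariances by one operator, as in analyses of constant-step LMS [2], [9].

Put $Q=I-b\Phi$, $L_0=I$, and $L_j=Q^j-jb\Phi Q^{j-1}$. By (7), the coefficient of $b\xi_s$ in $x_{t+1}$ is $\sum_{m=s}^tQ^{t-m}/m$. Its coefficient in $u_{t+1}$ is

$$I-b\Phi\sum_{m=s}^{t-1}\frac tmQ^{t-1-m}=Q^{t-s}-\sum_{m=s}^{t-1}\frac{t-m}m\,b\Phi Q^{t-1-m}.$$

Adding these, and including the initial condition, gives

$$w_{t+1}=L_tx_1+b\sum_{s=1}^t\Big(Q^{t-s}+\sum_{m=s}^t\frac{L_{t-m}}m\Big)\xi_s.\tag{13}$$

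First consider the mean. Let $F=|\varepsilon|+\sup_{j\ge0}|(L_jx_1)'\phi|$. On a coordinate with $\mu=b\lambda$,

$$L_{j+1}-L_j=-2\mu(1-\mu)^j+j\mu^2(1-\mu)^{j-1}.$$

Thus $\lambda^r|L_{j+1}-L_j|\le C(j+1)^{-1-r}$, and $\|(L_{j+1}-L_j)x_1\|_\Phi\le CD(j+1)^{-1-r}$. Telescoping and Minkowski's inequality give $\mathbb EF^2\le C\Delta$.

For a positive trace-class operator $\Gamma$, write $\|a\|_\Gamma^2=a'\Gamma a$ and define

$$G_\Gamma(a)=b^2\sum_{j\ge0}\big(2\|Q^ja\|_\Gamma^2+8\|L_ja\|_\Gamma^2\big).$$

On each coordinate $Q\ge15/16$, and

$$\sum_jQ^{2j}=\frac1{\mu(1+Q)}\le\frac1\mu,\qquad\sum_jL_j^2\le\frac1{\mu(1+Q)}+\frac{1+Q^2}{\mu(1+Q)^3}\le\frac1\mu.$$

Therefore $\mathbb EG_\Gamma(\phi)\le10b\operatorname{tr}\Gamma\le\frac58\operatorname{tr}\Gamma$. The linear map $\Gamma\mapsto\mathbb E[G_\Gamma(\phi)\phi\phi']$ thus preserves positivity and contracts the trace. Summing its iterates, starting from $\mathbb E[F^2\phi\phi']$, produces an operator with

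$$\Gamma=\mathbb E\big[(F^2+G_\Gamma(\phi))\phi\phi'\big],\qquad\mathbb E[F^2+G_\Gamma(\phi)]\le\tfrac83\mathbb EF^2.\tag{14}$$

We show by induction that $\mathbb E[\xi_t\xi_t']\preceq\Gamma$ for every $t$. Suppose this holds before time $t$. The dual Hardy inequality [8, Theorem 331] states that

$$\sum_{s\ge1}\Big(\sum_{m\ge s}\frac{a_m}m\Big)^2\le4\sum_{m\ge1}a_m^2\qquad(a_m\ge0).$$

Together with (13) and the orthogonality of martingale differences, it gives

$$\mathbb E\big[(a'(w_t-L_{t-1}x_1))^2\big]\le G_\Gamma(a),\qquad a\in H.$$

For $t=1$ the left side is zero. Now $w_t$ has mean $L_{t-1}x_1$ and is independent of $(\phi_t,y_t)$. Averaging over $w_t$ first and using (14), we get $\mathbb E[\xi_t\xi_t']\preceq\mathbb E[g_tg_t']\preceq\Gamma$. This completes the induction.

By (14) and Assumption 2,

$$\sum_i\lambda_i^{-\nu}\sup_s\mathbb E(\xi_s^i)^2\le\sum_i\lambda_i^{-\nu}v_i'\Gamma v_i\le CR^2\Delta.$$

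Now (9) and (10) give the required bound.

*Step 4: Conclusion.* We have shown that $\mathbb E\sum_iZ_\infty^i\le CR^2\Delta$. Since $t^\rho\lambda_i(x_t^i)^2\le CZ_\infty^i$, this proves (6).

In each coordinate the martingale $N_t$ is bounded in $L^2$, so it converges w.p.1. Kronecker's lemma gives $M_s/h(\tau_s)\to0$. Any fixed number of initial terms of (8) contributes $O(e^{-\tau_t})$. Applying the integral bound to the remaining terms therefore gives $(1+\tau_t)^\gamma x_t\to0$. Dominated convergence over $i$ yields $t^\rho\mathcal E(\theta_t)\to0$ w.p.1.

If $\gamma\ge1/2$, then

$$B_t^{2\gamma-1}(x_t^i)^2\le\lambda_i^{1-2\gamma}(1+\lambda_iB_t)^{2\gamma}(x_t^i)^2.$$

The same argument proves the claim in the norm of $H$, since $(2\gamma-1)(1-q)=\rho+q-1$. ∎

### C. A Discussion of the Rate

The exponent $\rho=2r/(2r+1-\nu)$ cannot be improved by any estimator, even at a fixed time. The standard hypercube construction shows this within our assumptions.

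For an integer $N$, put $\lambda=N^{-1/(1-\nu)}$. Draw $\phi$ uniformly from $\{\lambda^{\nu/2}v_i:i\le N\}$. Let $y$ be standard Gaussian noise plus $\pm\lambda^r$, with an unknown sign for each $i$. Then $R=D=\sigma=1$. With $n=\lfloor N\lambda^{-2r}\rfloor$ observations, laws that differ in one sign have Kullback–Leibler divergence at most $2$. By Assouad's lemma [17, Theorem 2.12], any estimator then misses, in expectation, a fixed fraction of the signs for some sign vector. Its expected excess risk is at least a constant times $\lambda^{2r}\asymp n^{-\rho}$.

Theorem 2 also gives a precise sense in which LMS-2 is almost as efficient as RLS. Suppose that $H=\mathbb R^d$ and $\phi'\Phi^{-1}\phi\le Kd$ w.p.1. By Hölder's inequality we may take $R^2=(Kd)^\nu$. The single schedule $\alpha_t=1/t$, $\beta_t=1/16$ therefore satisfies

$$\mathbb E\sup_{t\ge1}\Big(\frac t{Kd}\Big)^\nu\mathcal E(\theta_t)\le C_\nu(\sigma^2+\|\theta_*\|^2)\qquad\text{for every }0\le\nu<1.$$

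The constant does not involve the eigenvalue spread. For $\nu=1$ such a bound fails for RLS itself, by the law of the iterated logarithm for a sample mean.

This comparison concerns prediction error. By (7), the mean parameter error of coupled LMS-2 is exactly that of LMS with step-sizes $\beta_{t+1}$, so it still decays slowly along small eigenvalues.

### D. The Exact Range of Power-Law Step-Sizes

**Theorem 3** Let $\alpha_t=t^{-p}$ and $\beta_t=bt^{-q}$, with $0\le q\le p$ and $0<b\le1/16$. Then $\mathcal E(\theta_t)\to0$ w.p.1 for every problem satisfying Assumption 1 with $\theta_*\in H$ if and only if

$$p\le1<p+q\qquad\text{or}\qquad(p,q)=(1,0).$$

**Proof** In the first case Theorem 1 applies. In the second, apply Theorem 2 with $q=\nu=0$ and $r=1/2$.

The remaining cases are $p>1$, $p+q<1$, and $p+q=1$ with $q>0$. Sections IV-A and IV-B give a counterexample for each. ∎

## IV. COUNTEREXAMPLES

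### A. A One-Dimensional Problem

Let $p>1$ and $\phi=y=\sqrt\lambda$, so that $x_1=-1$. From $u_{t+1}=(1-\beta_t\lambda)u_t-\beta_t\lambda x_t$ we get

$$|u_{t+1}|\le\min(1,\lambda B_t)\max_{s\le t}|x_s|.$$

Hence $|x_t|\le P:=\prod_s(1+\alpha_s)<\infty$. The total movement of $x_t$ is at most $P\sum_t\alpha_t\min(1,\lambda B_t)$. By dominated convergence this is below $1/2$ for small $\lambda$, so $x_t\not\to0$.

### B. An Infinite-Dimensional Problem with Rare Features

Suppose that $p+q\le1$ and $(p,q)\ne(1,0)$. Let $\phi=v_i$ with probability $\lambda_i\le2^{-i}$, and in that event draw $y\sim N(0,2^{-i}/\lambda_i)$. With the remaining probability let $(\phi,y)=(0,0)$. Then $\mathbb Ey^2=1$ and $\theta_*=0$.

Fix a coordinate, and call a time at which its feature is drawn a *hit*. The coordinate obeys

$$u_{t+1}=u_t+\beta_tI_t(y_t-\theta_t-u_t),\qquad\theta_{t+1}=\theta_t+\alpha_tu_{t+1}.\tag{15}$$

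Here the hit indicators $I_t$ are i.i.d. Bernoulli$(\lambda)$, and the outputs at hits are independent $N(0,c/\lambda)$. We will prove that, for every fixed $c>0$,

$$\liminf_{\lambda\to0}\ \mathbb P\big(\lambda\theta_t^2\ge1\text{ for some }t\ge1/\lambda\big)\ge e^{-3}.\tag{16}$$

Given (16), choose each $\lambda_i$ so small that this probability, with $c=2^{-i}$, is at least $e^{-4}$. With probability at least $e^{-4}$ infinitely many of these events occur, and then $\limsup_t\mathcal E(\theta_t)\ge1$.

*The case $p+q<1$.* Put $n=\lceil1/\lambda\rceil$. With probability tending to $e^{-3}$, there is exactly one hit $s$ before time $3n$, and it lies in $[n,2n)$. In that event,

$$\lambda\theta_{3n}^2\ge(n\alpha_{3n}\beta_{3n})^2\lambda y_s^2.$$

Since $n\alpha_{3n}\beta_{3n}\to\infty$ and $\sqrt\lambda\,y_s\sim N(0,c)$, this proves (16).

*The case $p+q=1$, $q>0$.* Consider the disjoint windows $[n,3n)$, where $n$ is a power of $3$ with

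$$\lambda^{-1}\log(1/\lambda)\le n\le\lambda^{-1/p}.$$

Their number tends to infinity as $\lambda\to0$, because $p<1$. We show that each window has a fixed positive chance of producing $\lambda\theta_t^2\ge1$.

Fix a window. Put $\alpha=\alpha_n$, $\beta=\beta_n$ and $\ell=\lfloor(540\alpha\beta\lambda)^{-1/2}\rfloor$. Within the window, $\alpha_t\in[\alpha/3,\alpha]$ and $\beta_t\in[\beta/3,\beta]$. Also $\alpha\beta n=b$ and $\beta\lambda n\le1$. As $\lambda\to0$, each of $\lambda\ell$, $n/\ell$ and $\alpha\ell$ tends to infinity, uniformly over the windows.

Call a block of $3\ell$ consecutive times *regular* if each of its thirds contains between $\lambda\ell/2$ and $2\lambda\ell$ hits. By the inequalities of Chebyshev and Markov, for small $\lambda$ the following hold together with probability at least $1/2$:

- At least half of the $\lfloor n/(3\ell)\rfloor$ consecutive blocks starting at $n$ are regular.
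- The block starting at $2n$ is regular.
- There are at most $2\lambda n$ hits in $[n,2n)$.

Fix such a pattern of hits. Use the coordinates $z=(\vartheta,u)$, where $\vartheta=\theta/(\alpha\ell)$, with the maximum norm. Inside a regular block, a homogeneous solution of (15), meaning one with zero outputs, satisfies

$$|u_t-u_{t_0}|\le\|z_{t_0}\|/10,\qquad t\ge t_0.\tag{17}$$

To see this, normalize $\|z_{t_0}\|=1$. As long as $|u|\le2$, we have $|\vartheta|\le7$. The total change of $u$ is then at most $6\lambda\ell\beta(7\alpha\ell+2)\le54\alpha\beta\lambda\ell^2\le1/10$. Induction on $t$ gives (17).

The output at a hit $s$ contributes $\beta_sy_sz_t^{(s)}$ to the state at time $t>s$. Here $z^{(s)}$ is the homogeneous solution with $(\theta,u)=(\alpha_s,1)$ at time $s+1$.

In each regular block of $[n,2n)$, pair hits $s$ in the first third with hits $s'$ in the last third. This gives at least $\lambda n/24$ disjoint pairs in total. For each pair, (17) gives $u^{(s)}\ge0.9$ through the rest of the block, and so

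$$\det\big(z_{s'+1}^{(s)},z_{s'+1}^{(s')}\big)=\vartheta_{s'}^{(s)}\ge0.3.$$

Each later step multiplies the determinant by $1-\beta_tI_t$. Up to time $2n$, the product of these factors is at least $e^{-4\beta\lambda n}\ge e^{-4}$. Since $|\det(z,\tilde z)|\le\|z\|^2+\|\tilde z\|^2$, summing over the pairs gives

$$\sum_{\text{hits }s\in[n,2n)}\|z_{2n}^{(s)}\|^2\ge0.3e^{-4}\lambda n/24.\tag{18}$$

Every homogeneous solution also satisfies

$$\max(|\vartheta_{2n}|,|\vartheta_{2n+\ell}|)\ge0.15\|z_{2n}\|.\tag{19}$$

This is immediate if $\|z_{2n}\|=|\vartheta_{2n}|$. Otherwise (17) gives $|\vartheta_{2n+\ell}-\vartheta_{2n}|\ge0.3\|z_{2n}\|$.

By (18) and (19), there is a time $t\in\{2n,2n+\ell\}$, determined by the hits, with $\sum_s(\vartheta_t^{(s)})^2\ge c_1\lambda n$. Here and below $c_1,c_2>0$ are absolute constants. Given the data before $n$ and the hits in the window, $\sqrt\lambda\,\theta_t$ is Gaussian with variance at least

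$$c(\beta/3)^2(\alpha\ell)^2c_1\lambda n=\frac{c\,c_1}9(\alpha\beta\lambda\ell^2)(\alpha\beta n)\ge c_2cb.$$

Whatever its mean, its absolute value is at least $1$ with probability at least some $\pi_0=\pi_0(b,c)>0$. Each window therefore succeeds with conditional probability at least $\pi_0/2$, given all earlier data. The number of windows tends to infinity, so the probability in (16) tends to one. This completes the proof of Theorem 3.

### C. A Noiseless Problem with an Oscillating Step-Size Ratio

**Proposition 1** There are nonnegative step-sizes satisfying (1), and a problem satisfying Assumption 1 with $y=\theta_*'\phi$ and $\theta_*\in H$, for which $\limsup_t\mathcal E(\theta_t)=\infty$ w.p.1.

**Proof** The mechanism is classical parametric resonance. Take $\beta_t=1/(16t)$ and $\theta_*=\sum_i2^{-i}v_i$. Let $\phi=\delta_iv_i$ with probability $2^{-i}$. Coordinate $i$ obeys

$$u_{t+1}=u_t-\beta_t\delta_i^2I_t(x_t+u_t),\qquad x_{t+1}=x_t+\alpha_tu_{t+1}.$$

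We define $\alpha_t$ in successive stages of deterministic length, with stage $i$ devoted to coordinate $i$. Once the earlier stages are fixed, choose $0<\delta_i^2\le1/(1300i)$ so small that $|x|\ge2^{-i-1}$ and $|u|\le|x|$ at the start of stage $i$, for every pattern of hits. This is possible by continuity at $\delta_i=0$.

The stage consists of cycles with two phases. In the first phase $\alpha_t=0$, so $x$ is fixed and $x+u$ is multiplied by $\prod(1-\beta_t\delta_i^2I_t)$. Since $\sum\beta_tI_t=\infty$ w.p.1, we can choose the length so that this product is at most $1/40$ with probability at least $1-2^{-j}$. Here $j$ counts cycles across all stages. In that event, a phase starting with $|u|\le|x|$ ends with $|x+u|\le|x|/20$.

In the second phase take $\alpha_t=\beta_t/i$ until these step-sizes first sum to at least $4$. Their sum is then at most $5$. Normalize $x=1$ at the start of this phase. As long as $|u|\le2$, we have $|x|\le11$, so $u$ changes by at most $65i\delta_i^2\le1/20$. Thus $u$ stays in $[-1.1,-0.9]$, and the phase ends with $x\le-2.6$. The cycle has at least doubled $|x|$ and has restored $|u|\le|x|$.

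Give stage $i$ enough cycles that, if they all succeed, it ends with $2^{-i}\delta_i^2x^2\ge i$. By the Borel–Cantelli lemma, w.p.1 all sufficiently late stages succeed. Finally, each cycle adds at least $4$ to $\sum\alpha_t$, and $\alpha_t\le\beta_t/i$ in stage $i$. Hence (1) holds. ∎

## V. CONCLUSIONS

LMS-2 needs neither a spectral gap nor separated timescales. Without a gap, the classical conditions (1) are insufficient, whereas a nonincreasing ratio, a summable product and $\sum\alpha_t=\infty$ suffice. With coupled step-sizes the algorithm attains minimax rates along its whole trajectory, under a second moment assumption on the output. For power laws with $q\le p$ the convergence region is now exact, and only $(1,0)$ survives on its critical line $p+q=1$.

Our results concern independent data, and the minimax exponent is obtained for $\nu\le2r<1+\nu$. Dependent data, smoother targets, and convergence at $(1,0)$ with no source condition remain open.
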